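\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{The Optimal Rates under Independent Unbiased Compression\\
Have a Short Proof: One Chain and One Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
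He, Huang and Yuan determined how many communication rounds are needed to minimize an
average of $n$ smooth convex functions when the workers use independent unbiased
compressors. Their result consists of lower bounds and of nearly matching rates for the
ADIANA algorithm, each in a strongly-convex and a generally-convex version. Its proof uses
five hard examples, a tail bound and two long Lyapunov computations.

This paper gives a shorter, self-contained proof of both halves. All the lower bounds
follow from one inequality for one family of quadratic chains. Both upper bounds, for the
same algorithm with the same parameters, follow from one recursion of the type satisfied
by Nesterov's deterministic method. With a different step-size schedule, this recursion
also closes the gap that was left open in the generally-convex case.
\end{abstract}

\section{Introduction}
In distributed optimization, $n$ workers each hold a part of the objective and report to a
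server. Sending full gradients is expensive, so the messages are often compressed. The
standard model of a compressor is a random map $C$ with $\EE[C(x)]=x$ and
$\EE\|C(x)-x\|^2\le\omega\|x\|^2$. A larger $\omega$ makes each round cheaper and increases
the number of rounds.

He, Huang and Yuan \cite{HHY} quantified this trade-off for compressors that are
independent across workers. Put
\[
\chi=1+\omega/\sqrt n .
\]
Their main result \cite[Theorems 2 and 3]{HHY} says that, for condition number $\kappa$,
the optimal number of rounds has order $(\omega+\chi\sqrt\kappa)\ln(1/\epsilon)$. Without
strong convexity, the leading term has order $\chi/\sqrt\epsilon$. Both rates are attained
by ADIANA \cite{ADIANA}.

The lower bounds in \cite{HHY} are assembled term by term, from two strongly-convex and
three generally-convex examples. Two of these rest on a tail bound from \cite{He}, and two
others are quoted from \cite{Nesterov}. This suggests a first question.
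\begin{center}
\textit{Q1. Do all the terms in the lower bounds have a common cause?}
\end{center}
They do. In a quadratic chain, discovering one more coordinate multiplies the unavoidable
error by a fixed factor. We track the expectation of this error, rather than the typical
number of discovered coordinates. The resulting formula contains every term.

The upper bounds in \cite{HHY} use a Lyapunov function with four terms. One weight is the
root of a quadratic equation, and in the generally-convex case three weights must each be
compared across iterations. This suggests a second question.
\begin{center}
\textit{Q2. Can ADIANA be analyzed like a deterministic accelerated method?}
\end{center}
It can. We merge three of the four terms into one error measure with elementary weights.
This measure takes the place of $f(y^k)-f^\star$ in the classical two-term recursion, and
the rates follow in the classical way.

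\subsection{Contributions}
\begin{itemize}
\item We prove the lower bounds of \cite[Theorem 2]{HHY} from a single inequality
(Theorem~\ref{thm:lower}). The proof uses no concentration inequality and no earlier lower
bound. The generally-convex case needs no construction of its own.
\item We prove the upper bounds of \cite[Theorem 3]{HHY}, with the parameters given there,
from a single recursion (Theorem~\ref{thm:upper}).
\item As a by-product, we replace the term $\omega\epsilon^{-1/3}$ in the generally-convex
rate by $\omega\ln(1/\epsilon)$, which matches the lower bound (Theorem~\ref{thm:tight}).
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Our statements spell out three points
that are implicit in \cite{HHY}: the degenerate corner $(\kappa,\omega)=(1,0)$, the
dependence of the generally-convex hard instance on $\epsilon$, and a bound on the initial
gradient shifts. We explain after each theorem why they cannot be avoided.

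\begin{table}[t]
\centering
\caption{\small Ingredients of the two proofs. GC stands for generally-convex.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{Appendices C and D of \cite{HHY}} &
\textbf{Appendices \ref{app:lower} and \ref{app:upper} here}\\
\midrule
Hard examples & five, two of them quoted & one family\\
Control of progress & tail bound & one conditional expectation\\
GC lower bound & three separate arguments & two choices of $\mu$\\
Weight of $f(w^k)-f^\star$ & root of a quadratic & affine in the momenta\\
Growth estimates for GC weights & three & one\\
Lemmas imported from \cite{He,ADIANA} & four & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\noindent\textbf{Lower bounds.}
The quadratic chain is due to Nesterov \cite{Nesterov}. Arjevani and Shamir \cite{AS}
divided its odd and even links between two groups of machines. The works
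\cite{Huang,He} slowed such a chain down by random sparsification, and \cite{HHY} treated
independent sparsifiers by dealing the links cyclically to the workers. Taking the
expectation of a geometric error through a binomial generating function is an idea of Lan
and Zhou \cite{LZ}, who used it for finite sums. We combine it with an odd--even chain in
which the size of the two groups is a free parameter.

\noindent\textbf{Accelerated algorithms with compression.}
ADIANA \cite{ADIANA} joins the gradient shifts of DIANA \cite{DIANA} to the loopless form
\cite{KHR} of Katyusha \cite{Katyusha}. CANITA \cite{CANITA} is a related method for
generally-convex problems. Steps 1 and 2 of our Lemma~\ref{lem:rec} are short versions of
estimates in \cite{ADIANA,HHY}, and paying for variance with the slack in the convexity
inequality is the idea of \cite{Katyusha}. Our weight $r_k$ reduces to that of \cite{KHR}
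when the anchor momentum is $1/2$. The insight that a smaller anchor momentum gives the
optimal rate belongs to \cite{HHY}. We know of no other proof of their two theorems, and
recent work such as \cite{BiCoLoR} refers to \cite{HHY} for the optimal rate.

\noindent\textbf{Unified analyses.}
Varag \cite{Varag} handles both convexity regimes for finite sums and starts with a phase
of geometric growth. Tyurin and Richt\'arik \cite{TR} do the same for their compressed
method 2Direction. They improve the $\epsilon^{-1/3}$ term of CANITA to a logarithm, but
their leading coefficient contains $\omega^{3/4}/n^{1/4}$, which can be much larger than
$\chi$. Theorem~\ref{thm:tight} borrows the geometric phase from these works.

\section{Problem setup}
We work in the setting of \cite{HHY}. The problem is
\[
\min_{x\in\RR^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
where only worker $i$ has access to $f_i$. As in \cite{HHY}, we allow $d=\infty$, meaning
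the space $\ell_2$. The $j$-th coordinate of $x$ is $[x]_j$. All constants in $\cO$,
$\Omega$ and $\Theta$ are absolute.

\subsection{Function class}
For $L>0$ and $0\le\mu\le L$, let $\cF_{L,\mu}^\Delta$ be the set of families $\{f_i\}$
that satisfy Assumption~\ref{ass:f}, and let $\kappa=L/\mu$.
\begin{assumption}[\sc Smoothness and convexity]\label{ass:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $f$ has a minimizer $x^\star$ with
$\|x^0-x^\star\|^2\le\Delta$. We write $f^\star=f(x^\star)$.
\end{assumption}
The only result from optimization that our proofs quote is the textbook inequality
\cite[Theorem 2.1.5]{Nesterov} for a convex $L$-smooth function:
\begin{equation}\label{eq:coco}
f_i(x)+\langle\nabla f_i(x),u-x\rangle\le f_i(u)-\frac1{2L}\|\nabla f_i(u)-\nabla f_i(x)\|^2
\qquad\text{for all }x,u.
\end{equation}

\subsection{Compressor class}
For $\omega\ge0$, let $\cU_\omega^{\rm ind}$ be the set of families $\{C_i\}$ that satisfy
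Assumption~\ref{ass:C}. Throughout, $\alpha=1/(1+\omega)$.
\begin{assumption}[\sc Independent unbiased compressors]\label{ass:C}
For all $i$ and $x$, $\EE[C_i(x)]=x$ and $\EE\|C_i(x)-x\|^2\le\omega\|x\|^2$. Each call
uses fresh randomness, independently across workers.
\end{assumption}

\subsection{Algorithm class}
For the lower bounds we place the origin at $x^0$, as \cite{HHY} does.
\begin{definition}[\sc Linear-spanning algorithms]\label{def:alg}
In each round, the server broadcasts a vector in the span of the messages it has received.
Worker $i$ then evaluates $\nabla f_i$ at finitely many points, chooses a vector $v$, and
sends the message $C_i(v)$. Each query point, and $v$, must lie in the span of the
broadcasts so far, the worker's earlier messages and the gradients it has already computed.
The output $\hat x^t$ after $t$ rounds lies in the span of the messages received by the
server.
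\end{definition}
This class contains the one in \cite{HHY}, where a query cannot use gradients from the
current round.

\subsection{Convergence complexity}
Given the functions, the compressors and an algorithm, $T_\epsilon$ is the least $t$ with
$\EE[f(\hat x^t)]-f^\star\le\epsilon$.

\section{One chain gives all the lower bounds}
\subsection{An intuition on why one chain is enough}
Take a chain whose minimizer decays like $q^j$, and give each link to $m$ workers. The
server discovers a new coordinate only if one of these $m$ workers gets it past the
compressor. If this has probability $P$, then the expected error after $t$ rounds is at
least of order
\[
(1-P+Pq^2)^t .
\]
For $m=1$ progress is rare. The summand $1-P$ then yields the term $\omega$, and the value
of $q$ yields the term $\omega\sqrt{\kappa/n}$. For $m\approx n/2$ the average $f$ is as
ill-conditioned as possible, which yields the term $\sqrt\kappa$.

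\subsection{Convergence lower bounds}
\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\omega\ge0$ and $L,\Delta>0$. The following statements are proved in
Appendix~\ref{app:lower}.
\begin{itemize}
\item \textbf{Strongly-convex:} Let $0<\mu\le L$ and $0<\epsilon\le\mu\Delta/16$. There are
$\{f_i\}\in\cF_{L,\mu}^\Delta$ and $\{C_i\}\in\cU_\omega^{\rm ind}$ for which every
linear-spanning algorithm has
\begin{equation}\label{eq:lower}
T_\epsilon\ge\frac1{30}\left(\omega+\chi\sqrt{\kappa-1}\right)\ln\frac{\mu\Delta}{\epsilon}.
\end{equation}
\item \textbf{Generally-convex:} Let $0<\epsilon\le L\Delta/32$. There are
$\{f_i\}\in\cF_{L,0}^\Delta$ and $\{C_i\}\in\cU_\omega^{\rm ind}$ for which every
linear-spanning algorithm has
\[
T_\epsilon=\Omega\left(\omega\ln\frac{L\Delta}{\epsilon}
+\chi\sqrt{\frac{L\Delta}{\epsilon}}\right).
\]
\end{itemize}
In both cases the dimension can be finite. In the first case, one instance in $\ell_2$
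works for all $\epsilon$ at once.
\end{theorem}

\noindent\textbf{Consistency with the original statement.}
The bound in \cite{HHY} is written with $\sqrt\kappa$ in place of $\sqrt{\kappa-1}$. The
two coefficients differ by at most $\chi\le1+\omega$, so they agree within a factor of $3$
whenever $\kappa\ge2$ or $\omega\ge1$. Their ratio is unbounded only near
$(\kappa,\omega)=(1,0)$. At that point one gradient step solves the problem exactly, so the
version with $\sqrt\kappa$ cannot hold.

The generally-convex instance depends on $\epsilon$, as it does in the proof in
\cite{HHY}. This is necessary already for $\omega=0$, because the rate $o(1/t^2)$ is
attainable on each fixed instance \cite{AP}.

\section{One recursion gives all the upper bounds}
Algorithm~\ref{alg} is ADIANA. Our $\theta_k$ and $\tau$ are called $\theta_{1,k}$ and
$\theta_2$ in \cite{HHY}. Each worker sends two compressed vectors per iteration, so an
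iteration costs at most two rounds. The server uses the second vector to keep the average
of the shifts $h_i^k$ up to date.

\begin{algorithm}[t]
\caption{ADIANA \cite{ADIANA}, in the form used in \cite{HHY}}\label{alg}
\KwIn{$x^0$, shifts $h_1^0,\dots,h_n^0$, and scalars $\theta_k,\tau,\eta_k,p$.}
Set $y^0=z^0=w^0=x^0$, $\alpha=1/(1+\omega)$, $\gamma_k=\eta_k/(2\theta_k+\eta_k\mu)$ and
$\beta_k=1-\gamma_k\mu$\;
\For{$k=0,\dots,T-1$}{
$x^k=\theta_kz^k+\tau w^k+(1-\theta_k-\tau)y^k$\;
$g^k=\frac1n\sum_{i=1}^n\big(h_i^k+C_i(\nabla f_i(x^k)-h_i^k)\big)$\;
$h_i^{k+1}=h_i^k+\alpha C_i(\nabla f_i(w^k)-h_i^k)$ for every $i$\;
$y^{k+1}=x^k-\eta_kg^k$\;
$z^{k+1}=\beta_kz^k+(1-\beta_k)x^k-\gamma_kg^k$\;
$w^{k+1}=y^k$ with probability $p$ (an independent coin), and $w^{k+1}=w^k$ otherwise\;
}
\KwOut{the point $\hat x\in\{y^T,w^T\}$ with the smaller value of $f$.}
\end{algorithm}

\subsection{An intuition on why one recursion is enough}
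The four errors of ADIANA are
\[
\cY^k=f(y^k)-f^\star,\quad \cW^k=f(w^k)-f^\star,\quad \cZ^k=\|z^k-x^\star\|^2,\quad
\cH^k=\frac1n\sum_{i=1}^n\|\nabla f_i(w^k)-h_i^k\|^2 .
\]
Up to terms in $\cZ$ and noise, an accelerated step changes $\cY$ by
$-\theta_k\cY+\tau(\cW-\cY)$. The coin changes $\cW$ by $p(\cY-\cW)$ on average. Giving
$\cW$ the weight $\tau/p$ cancels the exchange between them. Adding $\theta_k/(2p)$ to this
weight turns the gain $\theta_k\cY$ into $\theta_k(\cY+\cW)/2$, so that both errors
contract. A constant multiple of $\cH$ absorbs the compression noise. We therefore use
\begin{equation}\label{eq:E}
\cE^k=\cY^k+r_k\cW^k+s\cH^k,\qquad r_k=\frac{\tau+\theta_k/2}{p},
\end{equation}
with a constant $s\ge0$. Only the two quantities $\cE^k$ and $\cZ^k$ remain.

\subsection{Convergence upper bounds}
The point $x^0$ is already $\epsilon$-accurate if $\epsilon\ge L\Delta/2$, so we assume
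$0<\epsilon<L\Delta/2$ in the upper bounds.

\begin{theorem}\label{thm:upper}
Let $n\ge1$, $\{f_i\}\in\cF_{L,\mu}^\Delta$, $\{C_i\}\in\cU_\omega^{\rm ind}$ and
$\cH^0\le L^2\Delta$. The following statements are proved in Appendix~\ref{app:upper}.
\begin{itemize}
\item \textbf{Strongly-convex:} If $\mu>0$, take
\[
p=\alpha,\qquad \theta_k=\frac1{3\sqrt\kappa},\qquad
\tau=\frac1{3\sqrt n+3n/\omega},\qquad \eta_k=\frac{n\tau}{120\omega L}.
\]
Then ADIANA has $T_\epsilon=\cO\big((\omega+\chi\sqrt\kappa)\ln(L\Delta/\epsilon)\big)$.
\item \textbf{Generally-convex:} If $\mu=0$, put $N_k=k+27(1+\omega)$ and take
\[
p=\tau=\frac\alpha3,\qquad \theta_k=\frac9{N_k},\qquad
\eta_k=\min\left\{\frac{N_k+1}{9(1+\omega)^2(N_0+1)L},\
\frac{3n}{200\omega(1+\omega)L},\ \frac1{2L}\right\}.
\]
Then ADIANA has
$T_\epsilon=\cO\big((1+\omega)\sqrt[3]{L\Delta/\epsilon}+\chi\sqrt{L\Delta/\epsilon}\big)$.
\end{itemize}
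For $\omega=0$, the parameters are read as limits.
\end{theorem}

\noindent\textbf{Consistency with the original statement.}
The parameters and the rates are those of \cite[Theorem 3]{HHY}. The bound
$\cH^0\le L^2\Delta$ is used in the proof there, although the statement does not list it.
Appendix~\ref{app:init} shows that the theorem is false without some bound on $\cH^0$. The
condition holds, for example, when $h_i^0=\nabla f_i(x^0)$. Since the parameters do not
involve $\Delta$, arbitrary shifts are covered by replacing $\Delta$ with
$\max\{\Delta,\cH^0/L^2\}$.

\noindent\textbf{Total communication cost.}
In the cost model of \cite{HHY}, a compressed round costs a fraction of order
$1/(1+\omega)$ of an uncompressed one. Up to logarithms, the total cost relative to
Nesterov's method is therefore
\[
\frac{\omega+\chi\sqrt\kappa}{(1+\omega)\sqrt\kappa}
=\Theta\left(\frac1{\min\{1+\omega,\sqrt n,\sqrt\kappa\}}\right).
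\]
This is their saving of up to $\Theta(\sqrt{\min\{n,\kappa\}})$.

\subsection{The generally-convex lower bound is attained}
The cube-root term comes from the step-size schedule, and the same recursion allows a
better one.

\begin{theorem}\label{thm:tight}
Let $\mu=0$, $\{f_i\}\in\cF_{L,0}^\Delta$, $\{C_i\}\in\cU_\omega^{\rm ind}$ and
$\cH^0\le nL^2\Delta$. Take $p=\tau=\alpha/3$, $\bar\eta=1/(60\chi^2L)$, $A_0=1/L$ and
\[
\theta_k=\min\left\{p,\sqrt{\bar\eta/A_k}\right\},\qquad \eta_k=A_k\theta_k^2,\qquad
A_{k+1}=(1+\theta_k/6)A_k .
\]
Then ADIANA has
$T_\epsilon=\cO\big(\omega\ln(L\Delta/\epsilon)+\chi\sqrt{L\Delta/\epsilon}\big)$. The
proof is in Appendix~\ref{app:tight}.
\end{theorem}

\noindent\textbf{Tightness.}
With zero shifts, the hard instances of Theorem~\ref{thm:lower} satisfy
$\cH^0\le nL^2\Delta$ (Remark~\ref{rem:class}). Hence Theorems~\ref{thm:lower} and
\ref{thm:tight} match up to an absolute constant on the problems in $\cF_{L,0}^\Delta$ with
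$\frac1n\sum_i\|\nabla f_i(x^0)\|^2\le nL^2\Delta$, for all $n\ge2$ and
$\epsilon\le L\Delta/32$.

\section{Conclusion}
The round complexity under independent unbiased compression follows from two elementary
facts, Lemma~\ref{lem:chain} for the lower bounds and Lemma~\ref{lem:rec} for the upper
bounds. The rest of the proof consists of substituting parameters. We have not determined
the optimal dependence on the initial shift error $\cH^0$ when it is very large.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $\mu>0$. Fix an integer $1\le m\le n/2$ and a dimension $2\le d\le\infty$, and put
\[
c=\frac{m(L-\mu)}{2n},\qquad P=1-(1-\alpha)^m .
\]
By the intermediate value theorem, some $q\in[0,1)$ satisfies $\mu q=c(1-q)^2$. We use the
conventions $0^0=1$ and $q^\infty=0$.

\begin{lemma}\label{lem:chain}
There are $\{f_i\}\in\cF_{L,\mu}^\Delta$ and $\{C_i\}\in\cU_\omega^{\rm ind}$ such that, for
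every linear-spanning algorithm and every $t\ge0$,
\[
\EE[f(\hat x^t)]-f^\star\ge\frac{\mu\Delta}2\left((1-P+Pq^2)^t-q^{2d}\right).
\]
\end{lemma}

\begin{proof}
(Step 1: functions.) With a scalar $\zeta$ to be chosen, define the links
\[
\phi_0(x)=-\zeta[x]_1,\qquad
\phi_j(x)=\frac{L-\mu}4\big([x]_j-[x]_{j+1}\big)^2\quad(1\le j<d).
\]
If $d<\infty$, add a last link $\phi_d(x)=\frac{L-\mu}4(1-q)[x]_d^2$. Workers $1,\dots,m$
each own all even links, workers $m+1,\dots,2m$ each own all odd links, and the others own
none. Let $f_i$ be $\frac\mu2\|x\|^2$ plus the links that worker $i$ owns. These links
involve disjoint coordinates, and each is convex and $(L-\mu)$-smooth. So $f_i$ is
$L$-smooth and $\mu$-strongly convex.

The average is $f=\frac\mu2\|x\|^2+\frac mn\sum_j\phi_j$. For $j\ge2$, its $j$-th partial
derivative is
\[
\mu[x]_j+c\big(2[x]_j-[x]_{j-1}-[x]_{j+1}\big),
\]
where $[x]_{d+1}$ is read as $q[x]_d$. At the point
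$[x^\star]_j=\sqrt{(1-q^2)\Delta}\,q^{j-1}$, this equals
$[x^\star]_{j-1}\big(\mu q-c(1-q)^2\big)=0$. Choose $\zeta$ so that the first partial
derivative vanishes there too. Then $x^\star$ is the minimizer, and
$\|x^\star\|^2\le\Delta$.

Let $V_b$ be the space of vectors supported on the first $b$ coordinates, with
$V_0=\{0\}$. By strong convexity,
\begin{equation}\label{eq:tail}
f(x)-f^\star\ge\frac\mu2\sum_{j>b}[x^\star]_j^2=\frac{\mu\Delta}2\big(q^{2b}-q^{2d}\big)
\qquad\text{for }x\in V_b .
\end{equation}

(Step 2: compressors.) We use the sparsifiers of \cite{HHY}. Each coordinate is multiplied
by $1/\alpha$ with probability $\alpha$ and is erased otherwise, independently over
coordinates, workers and rounds. This is unbiased and has variance
$(1/\alpha-1)\|x\|^2=\omega\|x\|^2$.

(Step 3: progress.) For $x\in V_b$, the gradient $\nabla\phi_j(x)$ lies in $V_b$ if $j<b$
and is zero if $j>b$. Thus $\nabla f_i$ maps $V_b$ into itself unless worker $i$ owns link
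$b$. An owner of link $b$ does not own link $b+1$, so its gradient maps $V_{b+1}$ into
itself.

Let $B^t$ be the least $b$ such that $V_b$ contains all messages of the first $t$ rounds.
Then $B^0=0$ and $\hat x^t\in V_{B^t}$. Condition on everything before the compression in
round $t$, and let $b=B^{t-1}$. All broadcasts and messages so far lie in $V_b$. By
induction over its queries, every vector computed by a worker lies in $V_{b+1}$ if the
worker owns link $b$, and in $V_b$ otherwise. Compression does not enlarge supports.
Hence $B^t\le b+1$, and $B^t=b$ whenever all $m$ owners of link $b$ erase coordinate $b+1$.
That event has probability $1-P$. (If $b=d$, then $B^t=b$ surely.)

(Step 4: error.) By Step 3, the conditional expectation of $q^{2B^t}$ is at least
$(1-P+Pq^2)q^{2B^{t-1}}$. So $\EE[q^{2B^t}]\ge(1-P+Pq^2)^t$, and \eqref{eq:tail} finishes
the proof.
\end{proof}

\subsection{Strongly-convex case}
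Take $d=\infty$, or any finite $d$ with $q^{2d}\le2\epsilon/(\mu\Delta)$. Put
$R=1-P+Pq^2$. If $\hat x^t$ is $\epsilon$-accurate in expectation, then
Lemma~\ref{lem:chain} and $\epsilon\le\mu\Delta/16$ give
\[
R^t\le\frac{4\epsilon}{\mu\Delta}\le\sqrt{\frac{\epsilon}{\mu\Delta}} .
\]
We bound $R$ from below in two ways:
\[
R\ge1-P=(1+1/\omega)^{-m}\ge e^{-m/\omega}\quad(\omega>0),\qquad
R\ge q^{2P}\ge e^{-2P\sqrt{\mu/c}}\quad(\kappa>1).
\]
The second uses the weighted AM--GM inequality and $\mu/c=q+q^{-1}-2\ge(\ln q)^2$.
Therefore
\begin{equation}\label{eq:master}
T_\epsilon\ge\frac12\max\left\{\frac\omega m,\ \frac1P\sqrt{\frac{m(\kappa-1)}{8n}}\right\}
\ln\frac{\mu\Delta}{\epsilon},
\end{equation}
where the corresponding entry is zero if $\omega=0$ or $\kappa=1$.

For $m=1$ we have $1/P=1+\omega$, so the maximum is at least $\omega$ and at least
$\frac15\omega\sqrt{(\kappa-1)/n}$. For $m=\lfloor n/2\rfloor\ge n/3$, it is at least
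$\frac15\sqrt{\kappa-1}$. For one of these two values of $m$, the maximum is thus at least
$\frac1{15}(\omega+\chi\sqrt{\kappa-1})$. This choice does not depend on $\epsilon$, and it
proves \eqref{eq:lower}.

\subsection{Generally-convex case}
Since $\cF_{L,\mu}^\Delta\subseteq\cF_{L,0}^\Delta$, we may apply \eqref{eq:lower} with any
$\mu\in[16\epsilon/\Delta,L]$. The choice $\mu=L$ gives
$T_\epsilon=\Omega(\omega\ln(L\Delta/\epsilon))$. The choice $\mu=16\epsilon/\Delta$ has
$\kappa-1\ge L\Delta/(32\epsilon)$ and gives $T_\epsilon=\Omega(\chi\sqrt{L\Delta/\epsilon})$.
The larger of the two bounds is at least half their sum. \qed

\begin{remark}
If all workers erase the same coordinates, the proof works with $P=\alpha$ for every $m$.
Then \eqref{eq:master} with $m=\lfloor n/2\rfloor$ gives
$\Omega((1+\omega)\sqrt{\kappa-1}\ln(\mu\Delta/\epsilon))$. This recovers the bound of
\cite{He} from which \cite{HHY} deduces that unbiasedness alone gives no saving.
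\end{remark}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $\EE_k$ be the expectation given the first $k$ iterations. Recall $\cE^k$ and $r_k$
from \eqref{eq:E}, and put
\[
A_k=\frac{\eta_k}{\theta_k^2},\qquad
\rho_k=\min\left\{\frac{\theta_k}2,\ \frac{\theta_k}{2r_k},\ \frac\alpha4\right\}.
\]

\begin{lemma}\label{lem:rec}
Suppose that $0<\theta_{k+1}\le\theta_k\le\frac13$, $0\le\tau\le\frac13$,
$\frac\alpha3\le p\le\alpha$, $0<\eta_k\le\frac1{2L}$, and
\begin{equation}\label{eq:s}
\frac{4\omega\eta_k}{n\alpha}\le s\le\frac{\tau}{15pL}.
\end{equation}
Then
\begin{equation}\label{eq:rec}
\EE_k\left[\cE^{k+1}+\frac{\cZ^{k+1}}{\beta_kA_k}\right]\le(1-\rho_k)\cE^k+\frac{\cZ^k}{A_k}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $+$ for $k+1$. For $n$-tuples of vectors, use the inner
product $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$. Put
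$\mathbf h=(h_i)_i$, $G(u)=(\nabla f_i(u))_i$, and
\[
S=\|G(w)-G(x)\|^2+\|G(y)-G(x)\|^2,\qquad \sigma^2=\EE_k\|g-\nabla f(x)\|^2 .
\]

(Step 1: the accelerated step.) We have $z^+=\beta\big(z-\frac\eta{2\theta}g\big)+(1-\beta)x$
and $\frac{1-\beta}{\beta A}=\frac{\theta\mu}2$. Convexity of the squared norm, and
smoothness with $L\eta\le\frac12$, give
\begin{align*}
\frac{\cZ^+}{\beta A}&\le\frac{\cZ}A+\theta\langle g,x^\star-z\rangle+\frac\eta4\|g\|^2
+\frac{\theta\mu}2\|x-x^\star\|^2,\\
f(y^+)&\le f(x)-\eta\langle\nabla f(x),g\rangle+\frac\eta4\|g\|^2 .
\end{align*}
Add these and apply $\EE_k$, using $\EE_k[g]=\nabla f(x)$. The terms with a factor $\eta$
contribute at most $\frac\eta2\sigma^2$. Let $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle$.
By the definition of $x$,
\[
f(x)+\theta\langle\nabla f(x),x^\star-z\rangle
=\theta\ell(x^\star)+\tau\ell(w)+(1-\theta-\tau)\ell(y).
\]
Strong convexity gives $\ell(x^\star)\le f^\star-\frac\mu2\|x-x^\star\|^2$. Averaging
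\eqref{eq:coco} over $i$ gives $\ell(u)\le f(u)-\frac1{2L}\|G(u)-G(x)\|^2$ for $u=w,y$.
Since $1-\theta-\tau\ge\tau$, we obtain
\begin{equation}\label{eq:one}
\EE_k\left[\cY^++\frac{\cZ^+}{\beta A}\right]
\le(1-\theta-\tau)\cY+\tau\cW+\frac{\cZ}A+\frac\eta2\sigma^2-\frac\tau{2L}S .
\end{equation}

(Step 2: the compression noise.) The workers' errors are independent and centered, so
\[
\sigma^2\le\frac\omega n\|G(x)-\mathbf h\|^2\le\frac{2\omega}n(\cH+S).
\]
By \eqref{eq:s}, this gives $\frac\eta2\sigma^2\le\frac{\alpha s}4(\cH+S)$.

Next let $\mathbf u=G(w)-\mathbf h$ and $\mathbf v=G(y)-G(w)$, so that
$\|\mathbf u\|^2=\cH$ and $\|\mathbf v\|^2\le2S$. If $\xi\in\{0,1\}$ is the coin, then
\[
G(w^+)-\mathbf h^+=\big(u_i-\alpha C_i(u_i)\big)_i+\xi\mathbf v .
\]
The first summand is independent of $\xi$. It has mean $(1-\alpha)\mathbf u$ and second
moment at most $\big((1-\alpha)^2+\alpha^2\omega\big)\cH=(1-\alpha)\cH$. Using
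$2\|\mathbf u\|\|\mathbf v\|\le\frac12\|\mathbf u\|^2+2\|\mathbf v\|^2$ and $p\le\alpha$, we get
\[
\EE_k[\cH^+]\le(1-\alpha)\cH+2p\|\mathbf u\|\|\mathbf v\|+p\|\mathbf v\|^2
\le\left(1-\frac\alpha2\right)\cH+6pS .
\]
Since $(\frac\alpha4+6p)s\le7ps\le\frac\tau{2L}$, the two estimates combine to
\begin{equation}\label{eq:two}
\frac\eta2\sigma^2+s\,\EE_k[\cH^+]\le\left(1-\frac\alpha4\right)s\cH+\frac\tau{2L}S .
\end{equation}

(Step 3: the anchor.) We have $r^+\le r$ and $\EE_k[\cW^+]=\cW+p(\cY-\cW)$, so
\begin{equation}\label{eq:three}
r^+\EE_k[\cW^+]\le r\cW+\left(\tau+\frac\theta2\right)(\cY-\cW).
\end{equation}
In the sum of \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, the terms in $\sigma^2$
and $S$ cancel. What remains is
\[
\EE_k\left[\cE^++\frac{\cZ^+}{\beta A}\right]
\le\cE-\frac\theta2(\cY+\cW)-\frac\alpha4s\cH+\frac{\cZ}A
\le(1-\rho)\cE+\frac{\cZ}A . \qedhere
\]
\end{proof}

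In both cases of Theorem~\ref{thm:upper} we take $s=\tau/(15pL)\le r_0/(15L)$. From
$\cY^0=\cW^0\le L\Delta/2$, $\cH^0\le L^2\Delta$ and the choice of $\hat x$, we have
\begin{equation}\label{eq:ends}
\cE^0\le(1+r_0)L\Delta,\qquad f(\hat x)-f^\star\le\frac{\cE^T}{1+r_T}.
\end{equation}

\subsection{Strongly-convex case}
The parameters do not depend on $k$, and they simplify to
\[
\tau=\frac{\omega}{3n\chi}\le\frac1{3\sqrt n},\qquad \eta=\frac1{360\chi L}.
\]
The left side of \eqref{eq:s} equals $s/2$, so Lemma~\ref{lem:rec} applies. Each of the
numbers
\[
\frac2\theta=6\sqrt\kappa,\qquad
\frac{2r}\theta=(1+\omega)(1+6\tau\sqrt\kappa)\le\omega+3\chi\sqrt\kappa,\qquad
\frac4\alpha=4+4\omega,\qquad
\frac1{1-\beta}=1+240\chi\sqrt\kappa
\]
is at most $K=241(\omega+\chi\sqrt\kappa)$. Hence $\Phi^k=\cE^k+\cZ^k/(\beta A)$ satisfies
$\EE_k[\Phi^{k+1}]\le(1-1/K)\Phi^k$. Since
$r\ge\frac{1+\omega}{6\sqrt\kappa}\ge\frac\chi{6\kappa}$, we also have
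\[
\frac1{\beta A}=40\chi\mu+\frac{\theta\mu}2\le41\chi\mu\le246\,rL .
\]
So \eqref{eq:ends} gives $\Phi^0\le247(1+r)L\Delta$, and then
\[
\EE[f(\hat x)]-f^\star\le247\,L\Delta\,e^{-T/K}.
\]
This is the claimed rate.

\subsection{Generally-convex case}\label{app:gc}
Here $\beta_k=1$ and $s=1/(15L)$. The left side of \eqref{eq:s} is at most $3/(50L)\le s$,
so Lemma~\ref{lem:rec} applies. From $\theta_k\le p=\tau=\alpha/3$ we get
$1\le r_k\le\frac32$ and $\rho_k\ge\theta_k/3$. Thus \eqref{eq:rec} gives
\begin{equation}\label{eq:gc}
\EE_k\big[A_k\cE^{k+1}+\cZ^{k+1}\big]\le\left(1-\frac{\theta_k}3\right)A_k\cE^k+\cZ^k .
\end{equation}
For $k\ge1$ we have $\eta_k/\eta_{k-1}\le(N_k+1)/N_k$, and therefore
\[
\left(1-\frac{\theta_k}3\right)\frac{A_k}{A_{k-1}}\le\frac{(N_k-3)(N_k+1)}{(N_k-1)^2}\le1 .
\]
So \eqref{eq:gc} telescopes to $A_{T-1}\EE[\cE^T]\le A_0\cE^0+\cZ^0$. With $A_0\le1/L$ and
\eqref{eq:ends}, this yields
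\begin{equation}\label{eq:gcfinal}
\EE[f(\hat x)]-f^\star\le\frac{2\Delta}{A_{T-1}} .
\end{equation}
Finally, $N_{T-1}\ge T$, $N_0+1\le28(1+\omega)$ and $\omega(1+\omega)/n\le\chi^2$. Hence
\[
\frac1{A_{T-1}}\le\frac{81L}{T^2}\max\left\{\frac{252(1+\omega)^3}T,\ 67\chi^2\right\},
\]
which gives the claimed rate. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}
To allow the larger value of $\cH^0$, we use at step $k$ the smallest weight that
\eqref{eq:s} permits, namely $s_k=4\omega\eta_k/(n\alpha)$. It is admissible because
$s_k\le4\chi^2\bar\eta=1/(15L)$. Write $\cE^k_s$ to show the dependence on $s$. The
sequence $\theta_k$ is nonincreasing and at most $p$, so \eqref{eq:gc} holds with $s=s_k$
on both sides.

The product $\theta_kA_k=\min\{pA_k,\sqrt{\bar\eta A_k}\}$ increases with $k$. For $k\ge1$
this gives $A_{k-1}\ge(1-\theta_k/6)A_k$, and so $1-\theta_k/3\le(A_{k-1}/A_k)^2$. Also
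$s_k\le(A_k/A_{k-1})s_{k-1}$, and so $\cE^k_{s_k}\le(A_k/A_{k-1})\cE^k_{s_{k-1}}$. Together,
\[
\left(1-\frac{\theta_k}3\right)A_k\cE^k_{s_k}\le A_{k-1}\cE^k_{s_{k-1}},
\]
and \eqref{eq:gc} telescopes again. Since $\eta_0\le p^2/L$, we have $s_0\le1/(2nL)$ and
$s_0\cH^0\le L\Delta/2$. Thus \eqref{eq:ends} and \eqref{eq:gcfinal} still hold.

If $\theta_k=p$, then $A_{k+1}=(1+\alpha/18)A_k$. Otherwise
\[
\sqrt{A_{k+1}}\ge(1+\theta_k/13)\sqrt{A_k}=\sqrt{A_k}+\sqrt{\bar\eta}/13 .
\]
Before $A_k$ reaches $2\Delta/\epsilon$, there are therefore
$\cO((1+\omega)\ln(L\Delta/\epsilon))$ steps of the first kind and
$\cO(\chi\sqrt{L\Delta/\epsilon})$ steps of the second. The theorem follows because
$\ln(L\Delta/\epsilon)\le\sqrt{L\Delta/\epsilon}$. \qed

\begin{remark}\label{rem:class}
In Lemma~\ref{lem:chain}, $\nabla f_i(0)$ equals $\frac nm\nabla f(0)$ for $i\le m$ and is
zero otherwise. With zero shifts, these instances have
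$\cH^0=\frac nm\|\nabla f(0)\|^2\le nL^2\Delta$.
\end{remark}

\section{Correction on the initial shifts in \texorpdfstring{\cite{HHY}}{He, Huang and Yuan}}
\label{app:init}
Algorithm 1 of \cite{HHY} sets $h_i^0=x^0$, and the proof there infers
$\cH^0\le L^2\Delta$. This does not follow from Assumption~\ref{ass:f}, and the following
example shows that a bound on $\cH^0$ has to be assumed.

Let $d=1$, $n=2$, $\omega=\Delta=1$ and $x^0=h_1^0=h_2^0=0$. Take
\[
f_1(x)=\frac L2(x-1)^2+\lambda x,\qquad f_2(x)=\frac L2(x-1)^2-\lambda x,\qquad
C_i(v)=(1+\nu)v,
\]
with a fresh standard Gaussian $\nu$ in each call. These functions lie in
$\cF_{L,\mu}^\Delta$ for all $\mu\le L$ and all $\lambda$, and their average does not depend
on $\lambda$.

Given the coins, each $y^k$ is affine in $\lambda$, and its slope is a polynomial in the
Gaussians. For $k\ge1$, set all Gaussians to zero except the variable $\nu$ that worker $1$
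uses in $g^{k-1}$. The slope is then $-2^{-k}\eta_{k-1}\nu$, so the polynomial is not
identically zero. Hence $|y^k|\to\infty$ almost surely as $\lambda\to\infty$. The output is
one of $y^0,\dots,y^T$, so Fatou's lemma gives
\[
\liminf_{\lambda\to\infty}\ \EE[f(\hat x)]-f^\star\ge f(x^0)-f^\star=\frac L2
\qquad\text{for every }T .
\]
For $\epsilon<L/2$, the complexity $T_\epsilon$ is therefore unbounded, while
$n,\omega,L,\mu$ and $\Delta$ stay fixed.

\end{document}
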